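# The Limit of Multiple Statistical Tests in Graph Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph over images is usually built by testing pairs of nodes, and its errors are then repaired with the help of other nodes. We determine how much such repair can achieve when there are many small categories. Consider $n$ nodes in categories of size at most $m$, and independent tests that accept a pair with probability $p$ inside a category and $q$ across categories. In a category of size $m$, a single accepted test is correct with odds about $\alpha=mp/(nq)$. We prove that every network storing $B$ bits per node, summed over its layers, has Rank-1 accuracy $O(\alpha mB\log^3 n)$. Each node may use its own tests and the states of all nodes, with no restriction on depth, weights or computation. The bound is tight up to logarithms when the common neighbours inside a category sufficiently outnumber the accidental ones: three layers of sampled multiple tests then reach accuracy $\Omega(\min\{1,\alpha mB/\log^2 n\})$. As a special case, detecting a directed planted clique of size $m$ in the broadcast congested clique takes $\Omega(n/(m^2\log^3 n))$ rounds. This extends the hardness range of Chen and Grossman from $m\le n^{1/4-\varepsilon}$ to $m\le n^{1/2-\varepsilon}$.

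## 1 Introduction

Face clustering and re-identification (ReID) start without a graph. Each image keeps a list of similar images, and a Graph Convolutional Network (GCN) or an attention network runs on these lists. Wang et al. [1] proposed to read every entry of a list as the outcome of a **single test**. Their similarity measure Sim-M combines **multiple tests** against third nodes. They proved that it removes most wrong edges when there are two categories, enough independent tests, and a majority of correct candidates.

However, this does not tell us whether multiple tests are the best available repair, or how much noise any repair can survive. A deep network passes information along long paths and might do better than counting common neighbours. The experiments in [1] indicate that added depth does not help the baselines, but no theorem explains this. The datasets are also far from having two categories: the largest has about 86,000 identities in 5.8 million images.

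With more than $\sqrt n$ categories, the usual theory of community detection gives little guidance, since efficient algorithms can then beat the Kesten–Stigum (KS) threshold [2, 3]. The known depth–width lower bounds for graph networks [4, 5] use specially constructed graphs and do not bound accuracy in a statistical model.

We answer both questions in terms of the **capacity** $B$ of a network, the number of bits that it stores per node over all layers. Context can multiply the accuracy of a single test by at most about $mB$, and multiple tests attain this factor. The difficulty in the first statement is feedback. Weak evidence about many nodes may be amplified from layer to layer, and categories that have been found help to locate the others. We handle it by capping the evidence that the members of one category can give, and then showing that the cap is rarely reached.

The contributions are threefold. (1) We prove an unconditional bound on the accuracy of networks of any depth, for all $p>q$ and all category sizes. (2) We match it, up to logarithms and on a polynomial range of parameters, with three layers of sampled multiple tests. (3) We derive a polynomial separation between Sim-M and narrow networks, a narrow network that beats the KS threshold by a polynomial factor, and a planted clique lower bound in the range left open by [6].

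## 2 Methodology

Section 2.2 gives the network based on multiple tests. Section 2.3 states the main theorem, which shows that no network does substantially better. Throughout, $C$ and $c_0$ are positive absolute constants, and $C$ may change from line to line.

### 2.1 Preliminary

**Chernoff Bounds.** We use the following standard inequalities [7].

**Lemma 1.** *Let $X$ be a sum of independent Bernoulli variables with mean $\mu$. Then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$, and $\mathbb P(X\ge t)\le(e\mu/t)^t$ for $t>\mu$. If $X$ is a sum of independent variables with ranges of lengths $a_i$, then $\mathbb P(X-\mathbb EX\ge t)\le\exp(-2t^2/\sum_i a_i^2)$.*

**Tests.** Fix category sizes that sum to $n$ and are at most $m$, where $m\ge2$. The nodes are assigned to the categories uniformly at random. Categories of size one, called distractors, are allowed but not required. Let $0<q<p\le1$. Given the assignment, the outcomes $\mathbf A_{ij}\in\{0,1\}$ are independent over ordered pairs $i\ne j$. The mean is $p$ if $i,j$ share a category and $q$ otherwise. Row $\mathbf A_i$ is the **list** of node $i$. Like a nearest neighbour graph, $\mathbf A$ is directed. Put
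$$\alpha=\frac{mp}{nq}.$$

**Networks.** In layer $\ell$, node $i$ computes a state
$$\mathbf X_i^{(\ell)}=F_i^{(\ell)}\big(\mathbf A_i,\mathbf X^{(1)},\dots,\mathbf X^{(\ell-1)},\omega\big)\in\{0,1\}^{B_\ell}.\tag{1}$$
Here $F_i^{(\ell)}$ is arbitrary, $\mathbf X^{(\ell)}$ collects the states of all nodes, and $\omega$ is shared randomness independent of the data. The **capacity** is $B=\sum_\ell B_\ell\ge1$. The output is any function of all the states and $\omega$.

Equation (1) covers GCN layers on $\mathbf A$ [8], once the degrees have been stored. It also covers self-attention and the $\mathcal B$-Attention of [1], computed from the states and masked or biased by $\mathbf A$. A network with $L$ layers, $M$ channels and $s$-bit activations has $B=LMs$. The weights are arbitrary, so they may have been trained on other samples.

**Accuracy.** The network returns a match $\hat\jmath(i)\ne i$ for each node $i$. Its **Rank-1 accuracy** R1 on a category is the probability that $\hat\jmath(i)$ lies in that category, where $i$ is a uniformly random member.

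### 2.2 Multiple tests on sampled pairs

**Proposition 1.** *If $i$ belongs to a category of size $m$, a pair with $\mathbf A_{ij}=1$ is correct with probability $\frac{(m-1)p}{(m-1)p+(n-m)q}$. This is $\Theta(\alpha)$ when $\alpha\le1$ and $m\le n/2$.*

This is Bayes' rule. Sim-M improves on it by computing $\mathbf A\mathbf A^{T}$, which reads two lists at once. A network can do the same by storing all lists, with capacity of order $nq\log n$. Sampling reduces this cost by a factor of about $m^2p$.

**Theorem 1.** *Let $n$ be large and $\kappa=150\ln n$. Suppose that all categories have size $m$ or $1$, and*
$$m\le n/10^4,\qquad \alpha\le1,\qquad mp^3\ge\max\{\kappa,\ nq^2\}.\tag{2}$$
*For every $B\ge C\ln^2n$, there is a three-layer network of capacity at most $B$ with*
$$\mathrm{R1}\ \ge\ c_0\min\Big\{1,\frac{\alpha mB}{\ln^2n}\Big\}$$
*on every category of size $m$. If also $\alpha mB\ge C\ln^3n$, it recovers the whole partition with probability $1-O(n^{-2})$.*

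*Proof.* Fix $0<g\le\kappa$. Put $r=g/(\alpha m)$, $\pi_1=g/(m^2p)$ and $\pi_2=\kappa/(mp^3)$. Then $\pi_1,\pi_2\le1$ and $\pi_1nq=r$. Use $\omega$ to split the nodes into $V_1,V_2$ by fair coins, and to draw independent coins $\xi_{ij}$ of mean $\pi_1$ and $\xi_{wij}$ of mean $\pi_2$. The layers are as follows.

1. Each $i\in V_1$ stores the pairs $(i,j)$ with $j\in V_1$ and $\mathbf A_{ij}\xi_{ij}=1$. These are the *proposals*.
2. Each $w\in V_2$ stores the proposals $(i,j)$ with $\mathbf A_{wi}\mathbf A_{wj}\xi_{wij}=1$.
3. Each node $v$ computes $S(v,i,j)=\sum_{w\in V_2\setminus\{v\}}\mathbf A_{vw}\mathbf A_{wi}\mathbf A_{wj}\xi_{wij}$ for every proposal. It stores the lexicographically first one with $S\ge0.15\kappa$, if there is one.

Nodes that store the same proposal in the last layer form a cluster.

*Correctness.* With probability $1-O(n^{-2})$, every category of size $m$ has at least $m/3$ nodes on each side. Condition on such a split and on the assignment. If $v,i,j$ share a category, then $\mathbb ES\ge(m/3-1)\pi_2p^3\ge0.3\kappa$. Otherwise, since (2) gives $q/p\le\sqrt{m/n}\le0.01$,
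$$\mathbb ES\le\pi_2(3mp^2q+nq^3)\le\kappa(3q/p+q)\le0.04\kappa .$$
The terms of $S$ are independent. By Lemma 1, all of the at most $n^3$ comparisons with $0.15\kappa$ are correct with probability $1-n^{-2}$. Every category containing a proposal is then recovered exactly. A given category of size $m$ contains none with probability at most $\exp(-\pi_1p\frac m3(\frac m3-1))\le e^{-g/10}$.

*Capacity.* A node makes at most $2r$ proposals in expectation. With probability $1-O(n^{-2})$, every list has at most $Cnq$ entries, of which at most $Cmp$ are in its own category and at most $C(mq+\kappa)$ are in any other. Given such a list for $w\in V_2$, the number of pairs that $w$ stores is a sum of independent Bernoulli variables. By (2), its mean is at most
$$C\pi_1\pi_2\big[q(nq)^2+p(mp)^2+p\,nq\,(mq+\kappa)\big]\le C(1+r)\kappa .$$
So truncating the states to $C_0(1+r)\ln^2n$ bits in total, for a suitable constant $C_0$, changes nothing with probability $1-O(n^{-2})$.

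Take $g=\min\{\kappa,\ \alpha mB/(2C_0\ln^2n)\}$. Each category of size $m$ is recovered with probability at least $1-e^{-g/10}-O(n^{-2})$. Since $g\ge1/n$, the first claim follows. If $g=\kappa$, a union bound over categories gives the second. ∎

### 2.3 Multiple tests on networks of any depth

**Theorem 2 (main result).** *For all $n$, all category sizes at most $m$, and all $0<q<p\le1$, every network of capacity $B$ satisfies*
$$\mathrm{R1}\ \le\ C\,\alpha mB\ln^3n$$
*on every category.*

*Suppose moreover that only one category has more than one node. Then the law of all the states is within total variation distance $C\sqrt{\alpha mB\ln^3n}$ of their law when every test has mean $q$.*

Under (2), Theorems 1 and 2 show that for $B\ge C\ln^2 n$,
$$\text{best accuracy at capacity }B\ =\ \widetilde\Theta\big(\min\{1,\ \alpha mB\}\big),$$
where $\widetilde\Theta$ hides powers of $\log n$. Constant accuracy thus needs capacity $\widetilde\Theta(1+nq/(m^2p))$. The fraction of correct entries in a list can fall to about $1/(mB)$, and no further.

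Appendix B gives the full proof, which has four steps.

1. The bits of node $i$ define a likelihood ratio $f_i(U)$ for the hypothesis that its category is $U$. Adding a random node to $U$ changes $f_i(U)$ very little.
2. For one category, we replace these ratios by smoothly capped versions. In the modified model, each member stays hidden even when the other members are known.
3. The true category therefore looks like a random set to each of its members. The caps are rarely reached, so the modified model is close to the true one.
4. Step 2 needs most nodes to be exchangeable with members of other categories. We stop the process when too many are not. Applying Steps 2 and 3 to those other categories shows that stopping is unlikely.

## 3 Consequences

### 3.1 Effectiveness of Sim-M against depth

Take $p=1/2$, $q=n^{-1/2}$ and categories of size $m=\lceil C\ln n\rceil$. An off-diagonal entry of $\mathbf A\mathbf A^T$ has mean at least $(m-2)/4$ inside a category, and at most $2$ across categories for large $n$. By Lemma 1, thresholding Sim-M at $m/16$ recovers every category with high probability.

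By Theorem 2, any network (1) with constant accuracy needs $B=\Omega(\sqrt n/\log^5n)$. Storing all lists costs only $O(\sqrt n\log n)$. Thus no depth and no attention mechanism on node states can save more than a polylogarithmic factor over storing the whole graph.

### 3.2 Effectiveness below the Kesten–Stigum threshold

For categories of equal size, with $q\ll p$ and $\alpha\ll1$, the KS condition [9] is asymptotically $(mp)^2/(nq)>1$, that is, $\alpha m>1/p$. Under (2), the threshold for networks of polylogarithmic capacity is instead $\alpha m=\widetilde\Theta(1)$.

For example, let $m=n^{1/4}$, $p=n^{-1/16}$ and $q=n^{-9/16}$. The KS ratio is $n^{-1/16}$, yet Theorem 1 gives exact recovery with capacity $O(\log^3n)$. If $m$ is reduced by a factor $n^{\varepsilon}$, Theorem 2 requires capacity $n^{2\varepsilon-o(1)}$.

### 3.3 Planted cliques

Take $p=1$, $q=1/2$, one category of size $m$, and $n-m$ distractors. This is the directed planted clique problem. A network with one bit per layer is a protocol in the broadcast congested clique.

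**Corollary 1.** *Detecting a directed planted clique of size $m$ with constant advantage requires $\Omega(n/(m^2\log^3n))$ rounds of one-bit broadcasts.*

Polynomially many rounds are therefore needed for all $m\le n^{1/2-\varepsilon}$. The exponent $1/2$ is optimal, because the degrees reveal the clique when $m\ge C\sqrt{n\log n}$.

## 4 Related Work

**Graph Structure Learning.** Shared-neighbour similarity goes back to Jarvis and Patrick [10]. The view of edges as tests, with parameters $p$ and $q$, is taken from [1]. Theorem 1 combines it with edge sampling, a familiar device in triangle counting [11].

**Block Models.** Our model is a directed stochastic block model. For more than $\sqrt n$ communities, Chin et al. [2] and Carpentier et al. [3] give efficient algorithms below KS and study lower bounds for low-degree polynomials. Such bounds cannot give the separation of Section 3.1, where a polynomial of degree two succeeds. Optimality of message passing is known among first-order methods with a fixed number of iterations in low-rank models [12, 13]. The value of depth for a particular message passing classifier is studied in [14]. Theorem 2 allows arbitrary layers and any number of them.

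**Capacity and Communication.** Loukas [4] introduced depth times width as a resource for graph networks, and Sanford et al. [5] applied communication complexity to attention. Drucker et al. [15] proved worst-case bounds for subgraph detection with broadcasts. The closest result is that of Chen and Grossman [6]. They proved polynomial hardness of directed planted clique for $m\le n^{1/4-\varepsilon}$, gave a protocol with $\widetilde O(n/m)$ rounds, and left hardness up to $n^{1/2-\varepsilon}$ open. Bounds for planted problems under other divisions of the input appear in [16].

**Proof Techniques.** We use the product structure of transcripts and Hellinger distance as in [17], noisy transmission of bits as in [18], the entropic form of the level-one inequality [19], and counting by switchings. The new part is the capped model and the argument that removes the cap.

## 5 Conclusion

With independent tests, a network of capacity $B$ improves on a single test by a factor of at most $mB$, up to logarithms. Under (2), three layers of sampled multiple tests attain this factor. In that regime the best possible accuracy is governed by the number of stored bits, and further depth gains at most a polylogarithmic factor.

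## Appendix A. Limitations

- As in [1], the tests are independent. Tests computed from shared feature vectors are dependent and are not covered.
- A node reads its own list. Networks that also aggregate over incoming edges, as on a symmetrized graph, are outside (1).
- Theorem 2 holds for all parameters, but it is matched only under (2). For planted clique, a gap remains between $n/m^2$ and $n/m$ rounds.
- The constants are not optimized, and no experiments are reported.

## Appendix B. Detailed Proof of Theorem 2

We write $U+j$ for $U\cup\{j\}$ and $U-j$ for $U\setminus\{j\}$.

### B.1 Likelihood ratios of one node

It suffices to treat each fixed value of $\omega$. Let the nodes announce their states one bit at a time, layer by layer, in a fixed order. Send each bit $\lceil54\ln n\rceil$ times, flip every copy independently with probability $1/3$, and let everyone decode by majority. Each node now speaks $b=B\lceil54\ln n\rceil$ times. Let $\tau_t$ be the transcript at time $t\le t_*=nb$. Put
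$$\Gamma=bp/q,\qquad \delta=m^2\Gamma/n=\alpha mb,\qquad \varepsilon_0=1/(20\ln n).$$

We may assume $\delta\le\delta_0$ for a small absolute constant $\delta_0$, chosen last, since otherwise the theorem is trivial. Then $b\le n$, $m\le\sqrt n$ and $m/n\le\delta/m$. By Lemma 1, some bit is decoded wrongly with probability at most $nB\cdot n^{-3}\le\delta$. So it suffices to analyse the noisy transcript.

For a node $i$ and a node set $U$, let $P_U$ be the law of a list with mean $p$ on $U-i$ and mean $q$ elsewhere. Let $g_{i,t}(R)$ be the product of the probabilities of the bits sent by $i$ up to time $t$, given the preceding transcript and $\mathbf A_i=R$. Each factor is $1/3$ or $2/3$. Define
$$f_{i,t}(U)=\frac{\mathbb E_{P_U}g_{i,t}}{\mathbb E_{P_\emptyset}g_{i,t}},\qquad d_{i,t}(U,j)=\ln\frac{f_{i,t}(U+j)}{f_{i,t}(U)} .$$
Note that $f_{i,t}(U+i)=f_{i,t}(U)$.

Let $P_0$ be the law of the transcript when all tests have mean $q$. The lists are independent given the assignment. Hence the transcript has conditional probability $P_0(\tau_t)\prod_if_{i,t}(T(i))$, where $T(i)$ is the category of $i$.

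A **strategy** for $i$ is a positive $P_0$-martingale that starts at $1$, changes only when $i$ speaks, and has one-step ratios in $[1/2,2]$. Each $f_i(U)$ is a strategy. Choosing a strategy $h_i$ for every node defines a **product law** $P_0(\tau_t)\prod_ih_{i,t}$. Under this law, the conditional distribution of the next bit depends only on the past transcript and the strategy of the speaker. In particular, if $h_i\equiv1$, every strategy for $i$ remains a martingale.

**Lemma 2.** *For every transcript and all $i,t,U$,*
$$\sum_j\Big(\sqrt{f_{i,t}(U+j)}-\sqrt{f_{i,t}(U)}\Big)^2\le\Gamma f_{i,t}(U),\qquad \sum_j\min\{1,d_{i,t}(U,j)^2\}\le C\Gamma .$$

*Proof.* Only $j\notin U+i$ contribute. Let $\rho$ be the law proportional to $g_{i,t}P_U$. Then $\rho\le2^bP_U$, so $\mathrm{KL}(\rho\|P_U)\le b$. Put $y_j=\rho(R_j=1)/q-1$ and $\psi(y)=(1+y)\ln(1+y)-y$. The divergence of the $j$-th marginals is at least $q\psi(y_j)$. Since $P_U$ is a product measure, $\sum_j\psi(y_j)\le b/q$.

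Let $\lambda=(p-q)/(1-q)\le p$. Then $dP_{U+j}/dP_U=1+\lambda(R_j/q-1)$, so $f_{i,t}(U+j)/f_{i,t}(U)=1+\lambda y_j$. The inequality $z\ln z\ge z-1$ and the convexity of $\psi$ give
$$\big(\sqrt{1+\lambda y}-1\big)^2\le\psi(\lambda y)\le\lambda\psi(y).$$
This proves the first bound. The second follows from $\min\{1,d^2\}\le C(e^{d/2}-1)^2$. ∎

### B.2 Capped likelihood ratios

For a strategy $f$, let $s(\theta)$ be the first time that $|\ln f_t|>\theta$. The **capped** strategy is
$$\bar f_t=\int_1^2f_{t\wedge s(\theta)}\,d\theta .$$
It is a strategy with values in $[1/15,15]$. It equals $f$ for as long as $|\ln f|$ has stayed at most $1$. Averaging over the threshold makes capping Lipschitz in the following sense.

**Lemma 3.** *Under any law for which the strategies $f$ and $f'$ are martingales,*
$$\mathbb E(\bar f_{t_*}-\bar f'_{t_*})^2\le C\,\mathbb E\Big(\sqrt{f_{t_*}}-\sqrt{f'_{t_*}}\Big)^2 .$$

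*Proof.* The increments satisfy $\Delta\bar f_t=\phi_{t-1}\Delta f_t$, where $\phi_t$ is $2-\max_{s\le t}|\ln f_s|$ clipped to $[0,1]$. Define $\phi'$ likewise. Let $\nu$ be the first time that $|\ln(f_t/f'_t)|>1$, or $\phi_t=\phi'_t=0$, or $t=t_*$. Through time $\nu$, both $f$ and $f'$ lie in $[1/C,C]$. Put $V=\mathbb E(f_\nu-f'_\nu)^2$.

Stopping of the first kind has probability at most $CV$. In the other two cases, neither capped process moves after $\nu$. The left side of the lemma is therefore at most $CV+\mathbb E(\bar f_\nu-\bar f'_\nu)^2$. Now
$$\bar f_\nu-\bar f'_\nu=\sum_{t\le\nu}\phi_{t-1}\Delta(f-f')_t+\sum_{t\le\nu}(\phi_{t-1}-\phi'_{t-1})\Delta f'_t .$$
The first sum has second moment at most $V$. Let $D_t=\max_{s\le t\wedge\nu}|f_s-f'_s|$, so that $|\phi_t-\phi'_t|\le CD_t$ for $t\le\nu$. Up to a constant, the second moment of the second sum is at most
$$\mathbb E\sum_{t\le\nu}D_{t-1}^2(\Delta f'_t)^2=\mathbb E\sum_{s\ge1}(D_s^2-D_{s-1}^2)\,\mathbb E\Big[\sum_{s<t\le\nu}(\Delta f'_t)^2\,\Big|\,\tau_s\Big]\le C\,\mathbb ED_{t_*}^2\le CV .$$
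Here we used the boundedness of $f'$ and Doob's $L^2$ inequality. Finally, $V\le C\,\mathbb E(\sqrt{f_\nu}-\sqrt{f'_\nu})^2$, and $(\sqrt f-\sqrt{f'})^2$ is a submartingale by convexity. ∎

Call $j$ a **jump** of $(i,U)$ at time $t$ if $f_{i,t}(U)\ge1/2$ and $|d_{i,t}(U,j)|>\varepsilon_0$. For a node set $S$ and $j\notin S$, define
$$W_t(S,j)=\prod_{i\in S}\frac{\bar f_{i,t}(S+j)}{\bar f_{i,t}(S)},\qquad O_t(S)=\{j\notin S:\ W_s(S,j)\notin[\tfrac12,2]\text{ for some }s\le t\}.$$

**Lemma 4.** *Let $Q$ be a product law.*

*(a) If $i$ uses a capped strategy, then for each $U$, the expected number of nodes that are ever a jump of $(i,U)$ is at most $C\Gamma\ln^2n$.*

*(b) If every $i\in S$ uses $\bar f_i(S)$, then $\mathbb E_Q|O_{t_*}(S)|\le C|S|\Gamma$.*

*Proof.* For a node $i$ with a capped strategy, let $Q_i$ be $Q$ with that strategy replaced by $1$. Then $Q\le15Q_i$ and $\mathbb E_{Q_i}f_{i,t_*}(U)=1$. Lemma 2 gives
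$$\sum_j\mathbb E_{Q_i}\Big(\sqrt{f_{i,t_*}(U+j)}-\sqrt{f_{i,t_*}(U)}\Big)^2\le\Gamma.\tag{3}$$

(a) At a jump, the $Q_i$-submartingale $(\sqrt{f_i(U+j)}-\sqrt{f_i(U)})^2$ is at least $\varepsilon_0^2/C$. Apply Doob's maximal inequality and (3).

(b) The process $W(S,j)$ and each of its factors $r_i$ are likelihood ratios of product laws against $Q$. So they are $Q$-martingales of mean one. With $\Phi(z)=z-1-\ln z$, at time $t_*$ we have
$$\mathbb E_Q\Phi(W)=\sum_{i\in S}\mathbb E_Q\Phi(r_i)\le C\sum_{i\in S}\mathbb E_{Q_i}\big(\bar f_i(S+j)-\bar f_i(S)\big)^2 .$$
By Lemma 3 and (3), the sum over $j$ is at most $C|S|\Gamma$. Apply the maximal inequality to the nonnegative submartingale $\Phi(W_t)$. ∎

### B.3 Modified models and the stopping time

A **model** is a partition of $n$ *slots* into categories of size at most $m$, each declared *plain* or *capped*. For a category $c$ and a node set $U$, let
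$$L^c_t(U)=\prod_{i\in U}f_{i,t}(U)\ \ \text{if $c$ is plain},\qquad L^c_t(U)=\prod_{i\in U}\bar f_{i,t}(U)\ \ \text{if $c$ is capped}.$$
Both equal $1$ when $|U|=1$. A bijection $x$ from slots to nodes and the transcript have joint law
$$\mathbb P(x,\tau_t)=\frac1{n!}\,P_0(\tau_t)\prod_cL_t^c(x(c)).$$
The true model has only plain categories.

For the analysis, choose a set $\mathcal M$ of **monitored** categories by fair coins, independently of $(x,\tau)$. Let $Z$ consist of $\mathcal M$ and the values of $x$ on its slots.

A node $j\notin x(c)$ **clashes** with the slot $v\in c$ at time $t$ if
$$\frac{L_t^c(x(c)-x_v+j)}{L_t^c(x(c))}<\frac1{1000}.\tag{4}$$
This ratio starts at $1$ and changes by a factor of at most $4$ in one step.

Let $t_j$ be the first time that $j$ clashes with at least $n/16$ monitored slots. Let $k=\lceil\gamma n/m\rceil$, where the constant $\gamma\in(0,1)$ is fixed in Lemma 7. Until then, no constant $C$ depends on $\gamma$.

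Order the nodes with finite $t_j$ by $(t_j,j)$. Let $\mathcal D$ consist of the first $k$ of them, or all of them if there are fewer. Let $\sigma$ be the time $t_j$ of the $k$-th node, or $t_*$ if there is none. Then:

- $\sigma$ is a stopping time for $(\tau_t,Z)$;
- $t_j<\sigma$ implies $j\in\mathcal D$, and $j\in\mathcal D$ implies $t_j\le\sigma$;
- the set $\{j\in\mathcal D:t_j\le t\}$ is determined by $(\tau_t,Z)$.

Taking the maximum over all models, define
$$\eta=\frac mn\max\mathbb E|\mathcal D|,\qquad \epsilon=\frac{\eta+\delta}{m},\qquad \zeta=\eta+\delta\ln^2n .$$

Call $\mathcal M$ **fair** if at least $3n/8$ slots are unmonitored and, for all $j$ and $t$, the numbers of monitored and unmonitored slots clashing with $j$ at time $t$ differ by at most $n/32$. Condition on $(x,\tau)$ and apply Lemma 1, using $\sum_c|c|^2\le nm$. Since $m\le\sqrt n$, fairness fails with probability at most $Cn^3e^{-n/(Cm)}\le Cn^{-2}$.

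For a category $c$, let $\mathbb P^c$ denote the law conditioned on $c\notin\mathcal M$.

### B.4 A member of a capped category is hidden

**Lemma 5.** *Let $c$ be capped with $|c|\ge2$, and let $u\in c$. Put $S=x(c-u)$ and $\mathcal G_t=(\tau_t,Z,x|_{c-u})$. If $J_0\subseteq J_1\subseteq\cdots$ are node sets with $J_t$ determined by $\mathcal G_t$, then*
$$\mathbb P^c(x_u\in J_\sigma)\le\frac{C_1}n\,\mathbb E^c|J_\sigma|+C_1\epsilon\tag{5}$$
*for an absolute constant $C_1$. Moreover,*
$$\mathbb P^c(x_u\in O_\sigma(S))\le C\epsilon,\qquad \mathbb E^c\min\{k,|O_\sigma(S)|\}\le Cm\Gamma+Ck\epsilon.\tag{6}$$

*Proof.* Split $c$ into the capped category $c-u$ and the singleton $\{u\}$. Let $\mathbb P'$ be the law of this model, conditioned on both parts being unmonitored. The quantities $t_j,\mathcal D,\sigma$ are the same functions of $(\tau,Z)$ under $\mathbb P'$ and $\mathbb P^c$. Also $\mathbb E'|\mathcal D|\le4\eta n/m$.

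*Step 1: the split model.* Call $u$ *free* at time $t$ if, for $j=x_u$, the ratio in (4) is at least $1/4000$ for at least $n/8$ unmonitored slots $v\notin c$. Exchanging $x_u$ with such an $x_v$ leaves $\mathcal G_t$ unchanged. It multiplies $\mathbb P'(x,\mathcal M,\tau_t)$ by that ratio. For fixed $j$, the exchange is injective on pairs $(x,v)$ with $x_u=j$, because $v$ is the new slot of $j$. Hence
$$\mathbb P'(x_u=j,\ u\text{ is free at time }t\mid\mathcal G_t)\le32000/n.\tag{7}$$

If $\mathcal M$ is fair, then $u$ is free at every time $t\le t_{x_u}$. This is clear for $t=0$. For $t\ge1$, the node $x_u$ clashes at time $t-1$ with at most $3n/32$ unmonitored slots, and $3n/8-3n/32-m\ge n/8$.

Let $J'_t=J_t\cup\{j\in\mathcal D:t_j\le t\}$. If $x_u\in J_\sigma$, the first time that $x_u\in J'_t$ is at most $\min\{\sigma,t_{x_u}\}$. The event that $j$ enters $J'$ at time $t\le\sigma$ is determined by $\mathcal G_t$. Summing (7) over these events gives
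$$\mathbb P'(x_u\in J_\sigma)\le\frac Cn\mathbb E'|J'_\sigma|+Cn^{-2}\le\frac Cn\mathbb E'|J_\sigma|+C\epsilon.\tag{8}$$

*Step 2: comparison of the two models.* Lemma 4(b), applied given $x$, yields $\mathbb E'|O_\sigma(S)|\le Cm\Gamma$. Since $m\Gamma/n\le\epsilon$, (8) gives $\mathbb P'(x_u\in O_\sigma(S))\le C\epsilon$.

The density of $\mathbb P^c$ against $\mathbb P'$ on $(x,\mathcal M,\tau_t)$ is $\bar f_{x_u,t}(S)\,W_t(S,x_u)$. At the first time that $x_u\in O_t(S)$, it is at most $15\cdot8$. This proves the first bound in (6).

On the event $x_u\notin O_\sigma(S)$, the density at time $\sigma$ lies in $[1/30,30]$. So every function $Y$ of $(x,\mathcal M,\tau_\sigma)$ with values in $[0,1]$ satisfies
$$\mathbb E^cY\le30\,\mathbb E'Y+C\epsilon,\qquad \mathbb E'Y\le30\,\mathbb E^cY+C\epsilon .$$
Apply the first inequality to $\mathbf 1\{x_u\in J_\sigma\}$ and the second to $|J_\sigma|/n$. Together with (8), they give (5). Applying the first to $\min\{1,|O_\sigma(S)|/k\}$ completes (6). ∎

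### B.5 The caps are rarely reached

Order the slots of $c$ in any way as $u_1,\dots,u_{|c|}$, and let $T_l=\{x_{u_1},\dots,x_{u_l}\}$. Call a pair $(i,t)$ **calm** if $|\ln f_{i,t}(T_l)|\le1/2$ for every $l$. Let $E_c$ be the event that all pairs with $i\in x(c)$ and $t\le\sigma$ are calm.

**Lemma 6.** *Let $c$ be capped with $|c|\ge2$.*

*(a) $\mathbb P^c(E_c)\ge1-C\zeta$.*

*(b) Any pair $(i,t)$ with $t\le\sigma$ that is determined by $(\tau_\sigma,Z)$ is calm with $\mathbb P^c$-probability at least $1-C\zeta$.*

*Proof.* Reveal the members one at a time. Put $\mathcal H_l=(\tau_\sigma,Z,x_{u_1},\dots,x_{u_{l-1}})$ and
$$H_l=\{j:\ \mathbb P^c(x_{u_l}=j\mid\mathcal H_l)>2C_1/n\}.$$
Apply (5) with $J_t$ empty before time $\sigma$ and equal to $H_l$ from then on. Since $\mathbb P^c(x_{u_l}\in H_l)\ge(2C_1/n)\mathbb E^c|H_l|$, we obtain $\mathbb P^c(x_{u_l}\in H_l)\le2C_1\epsilon$.

*Small steps.* For fixed $i$ and $t$, set
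$$Y_l=\min\{\varepsilon_0,\ |d_{i,t\wedge\sigma}(T_{l-1},x_{u_l})|\}\ \mathbf 1\{x_{u_l}\notin H_l\}.$$
By Lemma 2 and Cauchy–Schwarz, $\mathbb E^c[Y_l\mid\mathcal H_l]\le C\sqrt{\Gamma/n}=C\sqrt\delta/m$. Using $e^y\le1+2y$ on $[0,1]$ and conditioning successively,
$$\mathbb E^c\exp\Big(\sum_lY_l/\varepsilon_0\Big)\le\exp(C\sqrt\delta/\varepsilon_0).$$
For small $\delta_0$, this gives $\mathbb P^c(\sum_lY_l>1/2)\le e^{-1/(4\varepsilon_0)}=n^{-5}$. There are at most $n^3$ pairs $(i,t)$ with $t\ge1$. So, outside an event of probability $C(\eta+\delta)$, no $x_{u_l}$ lies in $H_l$ and all these sums are at most $1/2$.

In that case, a pair $(i,t)$ with $t\le\sigma$ that is not calm must have $|d_{i,t}(T_{l-1},x_{u_l})|>\varepsilon_0$ for some $l$. For the first such $l$ we have $f_{i,t}(T_{l-1})\ge e^{-1/2}$. Thus $x_{u_l}$ is a jump of $(i,T_{l-1})$ at time $t$, and in particular $i\ne x_{u_l}$.

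*Jumps.* For (a), let $J^l_t$ be the set of nodes that have been a jump of $(i,T_{l-1})$ by time $t$, for some $i\in x(c-u_l)$. Lemma 4(a), applied given $x$, yields
$$\mathbb E^c|J^l_\sigma|\le Cm\Gamma\ln^2n.\tag{9}$$
By (5), $\mathbb P^c(x_{u_l}\in J^l_\sigma)\le C\zeta/m$. Now sum over $l$.

For (b), apply (5) to the set of jumps of $(i,T_{l-1})$ at the given time $t$, switched on at time $\sigma$. By Lemma 2, this set has at most $C\Gamma\ln^2n$ elements. Again sum over $l$. ∎

On $E_c$, the plain and capped versions of $L^c_t(x(c))$ agree through time $\sigma$. The time $\sigma$ does not depend on the type of an unmonitored category. Hence Lemma 6(a) has the following consequence.

$(\ast)$ *In any model, capping $c$ changes the $\mathbb P^c$-law of $(x,\mathcal M,\tau_\sigma)$ by at most $C\zeta$ in total variation.*

### B.6 Stopping is unlikely

**Lemma 7.** *For a suitable absolute constant $\gamma$, we have $\zeta\le C\delta\ln^2n$.*

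*Proof.* Fix a model, a category $c$ and a slot $v\in c$. Let $N_v\le k$ be the number of $j\in\mathcal D$ that clash with $v$ at time $t_j$. We claim that
$$\mathbb E^cN_v\le Ck\zeta+Cm\Gamma\ln^2n.\tag{10}$$
If $|c|=1$, then $N_v=0$. Otherwise, by $(\ast)$, it suffices to bound the expectation of the same function $N_v$ under the law with $c$ capped.

Order the slots of $c$ with $v$ last, and put $S=x(c-v)$. By Lemma 6(a) and (6), with probability at least $1-C\zeta$ the event $E_c$ holds and $x_v\notin O_\sigma(S)$. Assume both. Consider a node $j\in\mathcal D\setminus x(c)$ such that
$$j\notin O_\sigma(S),\qquad j\notin J_\sigma^{|c|},\qquad (j,t_j)\text{ is calm}.\tag{11}$$
For $i\in S$ and $t\le\sigma$, we have $|\ln f_{i,t}(S+j)|\le1/2+\varepsilon_0\le1$. So these factors agree with their capped versions. The factor of $j$ itself is at least $1/15$ at time $t_j$, whether it is plain or capped. The ratio in (4) at time $t_j$ is therefore at least
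$$\frac{1/15}{15}\cdot\frac{W_{t_j}(S,j)}{W_{t_j}(S,x_v)}\ge\frac1{900},$$
and $j$ does not clash with $v$.

It remains to count the nodes of $\mathcal D$ that violate (11). For the three conditions in turn, use (6), then (9), then Lemma 6(b) for each of the at most $k$ positions in $\mathcal D$. This proves (10).

When $\mathcal M$ is fair, each $j\in\mathcal D$ clashes at time $t_j$ with at least $n/32$ unmonitored slots. Thus
$$\mathbb E|\mathcal D|\le\frac{32}n\sum_c\sum_{v\in c}\mathbb E^cN_v+Ckn^{-2}\le Ck\zeta+Cm\Gamma\ln^2n .$$
Multiply by $m/n$ and maximize over models. If $\delta_0\le\gamma$, then $km/n\le2\gamma$, so
$$\zeta\le C_2\gamma\zeta+C_2\delta\ln^2n$$
with $C_2\ge1$ independent of $\gamma$. Take $\gamma=1/(2C_2)$. ∎

### B.7 Completion of the proof

*Accuracy.* Work in the true model, and let $|c|\ge2$. Conditioning on $c\notin\mathcal M$ does not change the law of $(x,\tau)$. By symmetry, we may take $x_{u_1}$ as the query node.

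If $\sigma<t_*$, then $|\mathcal D|=k$. By Markov's inequality, this has $\mathbb P^c$-probability at most $2\eta/\gamma\le C\zeta$. By $(\ast)$, we may next cap $c$ at a cost of $C\zeta$.

For each $u\in c-u_1$, apply (5) with $J_t=\emptyset$ for $t<t_*$ and $J_{t_*}=\{\hat\jmath(x_{u_1})\}$. The probability that $\sigma=t_*$ and the match is correct is then at most $C_1m(1/n+\epsilon)\le C\zeta$. Lemma 7 gives
$$\mathrm{R1}\le C\delta\ln^2n\le C\alpha mB\ln^3n .$$

*Detection.* Let $c$ be the only category with more than one slot. No node clashes with a singleton, so $\sigma=t_*$ under $\mathbb P^c$. By $(\ast)$, the law of the transcript is within $C\zeta$ of its law $\bar P$ with $c$ capped.

Let $T,T'$ be independent copies of $x(c)$, and write $\bar L$ for the capped product at time $t_*$. In $\bar L(T)\bar L(T')$, bound by $15$ one of the two factors of each node in $T\cap T'$. What remains is a product of strategies of distinct nodes, which has $P_0$-mean one. Hence
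$$1+\chi^2(\bar P\|P_0)=\mathbb E_{T,T'}\mathbb E_{P_0}\big[\bar L(T)\bar L(T')\big]\le\mathbb E\,15^{|T\cap T'|}\le(1+14m/n)^m\le e^{14\delta}.$$
The total variation distance from the true law to $P_0$ is thus at most $C\delta\ln^2n+C\sqrt\delta$. It is also at most $1$, so it is at most $C\sqrt{\alpha mB\ln^3n}$. ∎
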